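\documentclass[sigconf,nonacm]{acmart}

\newcommand{\ra}{\rightarrow}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sms}{\mathsf{sms}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\dg}{\mathsf{dg}}
\newcommand{\p}[1]{\mathrm{#1}}
\newcommand{\params}[1]{\langle #1\rangle}
\newcommand{\rsd}[2]{#1{\downarrow}#2}
\newcommand{\GB}{\mathit{GBranch}}
\newcommand{\GC}{\mathit{GCanon}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Done}{\mathsf{Done}}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\markfull}{\hfill\rule{4pt}{4pt}}

\begin{document}

\title{Ultimate Semantics for Generative Datalog Beyond Stratified Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative Datalog with stable negation, due to Alviano, Lanzinger, Morak and Pieris, has one probabilistic semantics for each grounder. A grounder is \emph{ultimate} if it gives every set of stable models at least as much probability as any other grounder does. Ultimate grounders were known for stratified programs. We go beyond this class in two ways. First, we give a computable grounder that is ultimate for all \emph{layered} programs. These may contain even and odd cycles through negation, provided that such cycles are suitably separated from recursive sampling. Among classes defined by a dependency graph this is best possible, once two fixed computable distributions are available. Second, if computability is not required, an ultimate grounder exists for every program without odd cycles, every stratified program with constraints, and every program whose ground rules share no samples. Any program can be rewritten into the last form in polynomial time, keeping its stable models up to auxiliary atoms, and the resulting semantics dominates every semantics of the original program. The rewriting cannot be omitted: there are programs with no ultimate grounder whose only odd cycle is the one that encodes constraints.
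\end{abstract}

\maketitle

\section{Introduction}

Generative Datalog, introduced by B\'ar\'any et al.~\cite{BCKOV}, is a rule language in which the head of a rule may draw values from discrete probability distributions. Alviano, Lanzinger, Morak and Pieris~\cite{ALMP} extended it with negation under the stable model semantics~\cite{GL}. In their language, the random choices of a run determine a set of stable models, which is represented by a ground program. As in the work of Grohe et al.~\cite{GKKL}, infinite outcomes are moved to an error event. Which runs are lost in this way depends on the \emph{grounder}, the function that selects the ground rules. A program therefore has a whole family of semantics. One of them is as good as another if it gives each set of stable models at least as much probability.

Call a grounder \emph{ultimate} if its semantics is as good as all the others. Alviano et al.\ proved that their simple grounder is ultimate for positive programs, and that their perfect grounder is ultimate for stratified programs~\cite[Theorems 3.12 and 5.3]{ALMP}. For these programs the choice of a semantics is thus settled. However, a stratified program has exactly one stable model in each run. It can neither choose among alternatives nor state a constraint, and these are the main reasons for adopting stable negation.

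\begin{example}[\textbf{Leader Election}]\label{ex:leader}
One of two replicas becomes the leader and draws an epoch number. A leader that sees an epoch of its rival moves to a later one. Take the database $\{\p{Rival}(1,2),\p{Rival}(2,1)\}$, let $\mathsf{Later}\params{u}$ be a distribution over the integers above $u$, and use the rules
\begin{align*}
&\p{Rival}(x,y),\neg\p{Leader}(y)\ra\p{Leader}(x)\\
&\p{Leader}(x)\ra\p{Epoch}(x,\mathsf{Later}\params{0}[x])\\
&\p{Leader}(x),\p{Rival}(x,y),\p{Epoch}(y,u)\ra\\
&\hspace{38mm}\p{Epoch}(x,\mathsf{Later}\params{u}[x]).
\end{align*}
Every run has two stable models, both finite. The program is not stratified, so the perfect grounder does not apply. The simple grounder treats both replicas as leaders and lets the epochs grow forever, so its error event has probability one. \markfull
\end{example}

\head{Our Contributions.}
We study when ultimate grounders exist and when they can be computed. The semantics and the notion of comparison are exactly those of~\cite{ALMP}.

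In Section~\ref{sec:layered}, we extend the optimality theorem of~\cite{ALMP} from stratified to \emph{layered} programs, a larger class that contains Example~\ref{ex:leader}. The grounder that we use is computable. We also prove a converse. Suppose that two specific computable distributions are available, and fix a dependency graph that is not layered. Then no algorithm computes ultimate grounders for all programs that conform to that graph.

In Section~\ref{sec:arbitrary}, we drop computability and define a canonical grounder for every program. It is as good as every \emph{coherent} grounder, that is, every grounder that keeps a sampling rule together with the rules that request its samples. It is ultimate for \emph{tame} programs, which include all programs without odd cycles and all stratified programs with constraints. It is also ultimate, with no restriction on negation, if ground rules share no samples. A polynomial-time rewriting gives every program this last property. The canonical grounder of the rewritten program loses a run only if all grounders of the original program lose it.

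In Section~\ref{sec:none}, we show that the theorem of~\cite{ALMP} does not extend to all programs as they stand. For every $n\ge2$ there is a program with no ultimate grounder. Each of its grounders has error probability at least $1-1/n$, whereas the canonical grounder of its rewriting has error probability zero.

The appendix discusses earlier work and contains all proofs.

\section{Preliminaries}\label{sec:prelim}

We restate the definitions of~\cite{ALMP} in a shorter notation. Let $[n]=\{1,\dots,n\}$. The set $\mathbf{C}$ of constants is a countable set of reals that includes $\mathbb{N}$. In statements about algorithms, constants are rationals.

\head{Programs.}
Let $\Delta$ be a finite set of parameterized discrete distributions. Each $\delta\in\Delta$ has a sample space contained in $\mathbf{C}$, and assigns a distribution $\delta\params{\bar p}$ over that space to each parameter tuple $\bar p$. A \emph{program} $\Pi$ is a finite set of rules $B\ra R(\bar w)$, where $B$ is a finite set of literals. The entries of $\bar w$ are constants, variables, or \emph{$\Delta$-terms} $\delta\params{\bar p}[\bar q]$, with $\bar p$ and $\bar q$ tuples of constants and variables. Rules are \emph{safe}: each variable occurs in a positive literal of $B$. A \emph{database} $D$ for $\Pi$ is a finite set of ground atoms over the predicates of $\Pi$ that occur in no head, and $\Pi[D]$ adds these atoms to $\Pi$ as facts. A \emph{constraint} $B\ra\bot$ stands for $B\ra\p{Fail}$, together with the rule $\p{Fail},\neg\p{Aux}\ra\p{Aux}$.

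A rule $B\ra R(\bar w)$ with the $\Delta$-terms $\delta_j\params{\bar p_j}[\bar q_j]$, for $j\in[k]$, is translated into the $k$ \emph{activation rules}
\[
B\ra\p{Active}^{\delta_j}_{|\bar q_j|}(\bar p_j,\bar q_j)
\]
and the \emph{result rule}
\[
\{\p{Result}^{\delta_j}_{|\bar q_j|}(\bar p_j,\bar q_j,y_j)\mid j\in[k]\},\ B\ \ra\ R(\bar w'),
\]
where $\bar w'$ has a fresh variable $y_j$ in place of the $j$-th $\Delta$-term. Rules without $\Delta$-terms are kept. We write $\Gr$ for the set of ground instances of the translation of $\Pi[D]$. For a ground Active atom $\alpha$, the matching Result atom with last argument $o$ is $\p{Res}(\alpha,o)$. Atoms over the predicates of $\Pi$ are \emph{ordinary}, and $\ord(I)$ is the ordinary part of a set $I$. For $H\subseteq\Gr$, let $\act(H)$ be the set of Active atoms that are heads in $H$. The members of $\act(\Gr)$ are the \emph{samples}.

\head{Stable Models.}
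Let $Q$ be a set of ground rules and $X$ a set of atoms. Delete the rules of $Q$ that negate an atom of $X$, and erase the negative literals of the others. The least model of this reduct is $\Gamma_Q(X)$. The set $\sms(Q)$ of \emph{stable models} consists of the fixpoints of $\Gamma_Q$. The positive and the negated body atoms of a rule $\sigma$ form the sets $B^+(\sigma)$ and $B^-(\sigma)$.

\head{Grounders.}
A \emph{choice} $s$ is a partial function from ground Active atoms to $\mathbf{C}$. We identify it with the set of rules $\alpha\ra\p{Res}(\alpha,s(\alpha))$. A \emph{world} $\omega$ is a total choice, and $S(\omega)=\sms(\Gr\cup\omega)$.

\begin{definition}[\textbf{Grounder}]
A \emph{grounder} of $\Pi[D]$ is a monotone function $G$ from choices to subsets of $\Gr$ with the following property. If $s$ is a \emph{terminal}, that is, $\act(G(s))\subseteq\dom(s)$, then $\sms(G(s)\cup s)=S(\omega)$ for every world $\omega\supseteq s$. \markfull
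\end{definition}

The weight of a finite choice is the product of the probabilities of its values. For a set $\I$ of sets of atoms, $P_G(\I)$ is the total weight of the inclusion-minimal terminals $s$ such that $G(s)\cup s$ is finite and $\sms(G(s)\cup s)=\I$. The \emph{error probability} of $G$ is $1-\sum_\I P_G(\I)$. We say that $G$ is \emph{as good as} $G'$ if $P_G(\I)\ge P_{G'}(\I)$ for every $\I$, and that $G$ is \emph{ultimate} if it is as good as every grounder of $\Pi[D]$. See~\cite[Definitions 3.3, 3.7, 3.8 and 3.11]{ALMP}.

Let $\mu$ be the product measure on worlds that draws the value of $\p{Active}^{\delta}_{|\bar q|}(\bar p,\bar q)$ from $\delta\params{\bar p}$. A world is \emph{proper} if each of its values has positive probability. Almost every world is proper. The next lemma lets us compare grounders one world at a time.

\begin{lemma}\label{lem:worlds}
Let $G$ be a grounder. Each world $\omega$ includes a least terminal $s_G(\omega)$, and its domain is $\act(G(s_G(\omega)))$. Let $\Fin(G)$ be the set of worlds $\omega$ for which $G(s_G(\omega))$ is finite. Then
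\[
P_G(\I)=\mu(\{\omega\in\Fin(G)\mid S(\omega)=\I\}).
\]
\end{lemma}

Hence $G$ is as good as $G'$ whenever $\Fin(G)$ contains all proper worlds of $\Fin(G')$. Note also that if $\omega\in\Fin(G)$ for some $G$, then all members of $S(\omega)$ are finite.

\head{Coherence.}
A set $H\subseteq\Gr$ is \emph{coherent} if, for each result rule in $H$ with ordinary body literals $B$ and each atom $\p{Res}(\alpha,o)$ in its body, $H$ contains $B\ra\alpha$. A grounder is coherent if all its values are. The simple grounder of~\cite{ALMP} is an example. We obtain $H/\omega$ from $H$ by deleting the activation rules, deleting the rules with a Result atom that disagrees with $\omega$, and erasing the remaining Result atoms. Thus $\Pi_\omega=\Gr/\omega$ is the ground program that arises from $\Pi[D]$ when each $\Delta$-term is replaced by its value in $\omega$.

\head{Dependency Graphs.}
The graph $\dg(\Pi)$ has the predicates of $\Pi$ as vertices. Each body literal of a rule contributes an edge from its predicate to the head predicate, which is \emph{positive} or \emph{negative} like the literal. A positive edge is \emph{generating} if the rule has a $\Delta$-term whose distribution has an infinite sample space. A \emph{cycle} is a nonempty closed walk, and a \emph{component} is a strongly connected component. A cycle is \emph{odd} if it passes negative edges an odd number of times. It is \emph{generating} if all its edges are positive and one of them is generating. A program is \emph{stratified} if no cycle has a negative edge.

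We fix a topological ordering $C_1,\dots,C_m$ of the components in which those that can reach an odd cycle come first. Let these be $C_1,\dots,C_r$.

\section{Layered Negation}\label{sec:layered}

The perfect grounder of~\cite{ALMP} processes the components in order and relies on the earlier ones having a single stable model. We allow them to have several, and ground the next component once for each.

\head{Branching Grounder.}
Let $\Gr_i\subseteq\Gr$ consist of the ground rules that stem from rules of $\Pi[D]$ with head predicate in $C_i$. Given a choice $s$ and a set $M$ of ordinary atoms, which we read as facts, put
\begin{align*}
V_i(M,s)&=\Gamma_{\Gr_i\cup s\cup M}(M),\\
E_i(M,s)&=\{\sigma\in\Gr_i\mid B^+(\sigma)\subseteq V_i(M,s),\ B^-(\sigma)\cap M=\emptyset\}.
\end{align*}
Let $H_0(s)=\emptyset$. If $\act(H_{i-1}(s))\subseteq\dom(s)$, let
\[
H_i(s)=H_{i-1}(s)\ \cup\bigcup_{I\in\sms(H_{i-1}(s)\cup s)}E_i(\ord(I),s).
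\]
Otherwise some value is still missing, and $H_i(s)=H_{i-1}(s)$.

\begin{definition}[\textbf{Branching Grounder}]
For each choice $s$, let $\GB(s)=H_m(s)$. \markfull
\end{definition}

\begin{proposition}\label{pro:branch}
For every program $\Pi$ and database $D$, $\GB$ is a coherent grounder of $\Pi[D]$. If $s$ is finite, then $\GB(s)$ is finite and can be computed from $\Pi$, $D$ and $s$.
\end{proposition}

In particular, the chase of~\cite[Section 4]{ALMP} can be run with $\GB$. We next identify programs on which no grounder does better.

\begin{definition}[\textbf{Layered Programs}]
A program is \emph{layered} if its dependency graph satisfies the following:
\begin{enumerate}
\item[(L1)] no component contains both a generating cycle and a negative edge, and
\item[(L2)] no odd cycle is reachable from a generating cycle. \markfull
\end{enumerate}
\end{definition}

Every stratified program is layered, and so is every program whose distributions have finite sample spaces. The program of Example~\ref{ex:leader} is layered too, although it has both an odd cycle and a generating cycle.

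\begin{theorem}\label{thm:layered}
Let $\Pi$ be a layered program and $D$ a database. A proper world $\omega$ belongs to $\Fin(\GB)$ if and only if all members of $S(\omega)$ are finite. Consequently, $\GB$ is an ultimate grounder of $\Pi[D]$.
\end{theorem}

For Example~\ref{ex:leader}, the error probability thus drops from one to zero.

\head{The Limit of Computable Grounders.}
A \emph{pattern} is a finite directed multigraph whose edges are positive or negative, with some positive edges marked as generating. A program $\Pi$ \emph{conforms} to a pattern if each positive, negative or generating edge of $\dg(\Pi)$ is an edge of the same kind in the pattern. A pattern does not fix arities. It is layered if it satisfies (L1) and (L2).

We use two computable distributions, each concentrated on one value. The distribution $\Inc\params{x}$ has sample space $\mathbb{N}$ and returns $x+1$. The distribution $\Done\params{e,x}$ has sample space $\{0,1\}$ and returns $1$ exactly if the $e$-th two-counter machine, started with zero counters, halts within $x$ steps. Both return $0$ on parameters outside $\mathbb{N}$.

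\begin{theorem}\label{thm:dichotomy}
Suppose that $\Inc,\Done\in\Delta$. For a pattern $\mathsf{K}$, the following are equivalent:
\begin{enumerate}
\item $\mathsf{K}$ is layered.
\item There are ultimate grounders $G_{\Pi,D}$, one for each $\Pi$ conforming to $\mathsf{K}$ and each database $D$, and an algorithm that, given $\Pi$, $D$ and a finite choice $s$, returns $G_{\Pi,D}(s)$ whenever this set is finite.
\end{enumerate}
If $\mathsf{K}$ is not layered, then (2) fails already for the conforming programs that have a grounder with error probability zero on the empty database.
\end{theorem}

\section{Arbitrary Negation}\label{sec:arbitrary}

We now ask only whether an ultimate grounder exists. The difficulty is monotonicity. A grounder must commit to ground rules before it has seen all the values, and adding rules to a ground program may create or destroy stable models. Activation rules are harmless in this respect, provided that the set of rules is coherent. We can therefore request the samples one by one, and postpone all other rules until the values seen so far suffice.

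\head{Canonical Grounder.}
List the samples as $\alpha_1,\alpha_2,\dots$, and fix a rule $\tau_k\in\Gr$ with head $\alpha_k$ for each of them. The list may be finite. A \emph{prefix} of length $k\ge0$ is a choice $t$ with domain $\{\alpha_1,\dots,\alpha_k\}$. It is \emph{final} if there is a finite coherent set $H_t\subseteq\Gr$ that contains $\tau_1,\dots,\tau_k$, has $\act(H_t)=\dom(t)$, and satisfies $\sms(H_t\cup t)=S(\omega)$ for all worlds $\omega\supseteq t$. We fix one such set for each final prefix.

\begin{definition}[\textbf{Canonical Grounder}]\label{def:canon}
For a choice $s$, the value $\GC(s)$ is given by the first case that applies:
\begin{enumerate}
\item $H_t$, if $s$ includes a final prefix and $t$ is the shortest one;
\item $\{\tau_1,\dots,\tau_k\}$, if $\alpha_k$ is the first sample outside $\dom(s)$;
\item $\Gr$, if $s$ is defined on all samples. \markfull
\end{enumerate}
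\end{definition}

Its semantics has a description that mentions no grounder. A world $\omega$ is \emph{settled} if there is a finite $s\subseteq\omega$ such that $S(\omega')=S(\omega)$ for all worlds $\omega'\supseteq s$. A \emph{core} of a ground program is a finite subset with the same stable models. Let $W$ be the set of settled worlds $\omega$ for which $\Pi_\omega$ has a core.

\begin{theorem}\label{thm:canon}
For every program $\Pi$ and database $D$, $\GC$ is a coherent grounder of $\Pi[D]$ with $\Fin(\GC)=W$. Every coherent grounder $G$ satisfies $\Fin(G)\subseteq W$. Hence $\GC$ is as good as every coherent grounder.
\end{theorem}

\head{Comparison with All Grounders.}
We give two conditions under which incoherent grounders gain nothing. The first restricts negation. Call a predicate \emph{unbounded} if it has positive arity and lies on a generating cycle or is reachable from one along positive edges. All other predicates are \emph{bounded}.

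\begin{definition}[\textbf{Tame Programs}]
A program is \emph{tame} if no odd cycle is reachable from a negative edge that lies on a cycle and leaves an unbounded predicate. \markfull
\end{definition}

Layered programs are tame by (L2). Programs without odd cycles are tame. Stratified programs with added constraints are tame as well, because $\p{Aux}$ has arity zero.

The second condition leaves negation unrestricted. A program has \emph{private samples} if each sample is the head of only one rule of $\Gr$. This holds if each $\Delta$-term mentions all variables of its rule and no two occurrences of $\Delta$-terms have a common ground instance.

\begin{theorem}\label{thm:ultimate}
Let $\Pi$ be a program that is tame or has private samples, and let $D$ be a database. Then $\GC$ is an ultimate grounder of $\Pi[D]$. If $\Pi$ is tame, then a proper world $\omega$ belongs to $\Fin(\GC)$ if and only if it is settled and all members of $S(\omega)$ are finite.
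\end{theorem}

The tame case rests on the following compactness property.

\begin{lemma}\label{lem:compact}
Let $\Pi$ be tame and $\omega$ proper. If all stable models of $\Pi_\omega$ are finite, then $\Pi_\omega$ has a core.
\end{lemma}

The non-effective definition of $\GC$ cannot be avoided in general. Take the pattern with a generating loop on $R$ and negative edges from $R$ to $R'$ and back. It has no odd cycle, so its programs are tame. It violates (L1), so Theorem~\ref{thm:dichotomy} applies to it.

\head{A Normal Form.}
Given $\Pi$, take its translation into activation and result rules, and rename the predicates $\p{Active}^\delta_k$ and $\p{Result}^\delta_k$ to fresh ordinary predicates $\p{Ask}^\delta_k$ and $\p{Got}^\delta_k$. For each such pair add the rule
\[
\p{Ask}^\delta_k(\bar x,\bar y)\ra\p{Got}^\delta_k(\bar x,\bar y,\delta\params{\bar x}[\bar y]).
\]
The resulting program $\Pi^\circ$ is computable in polynomial time and has the same worlds as $\Pi$. For a set $I$ of atoms, let $I^\circ$ be $I$ together with the renamed copies of its Active and Result atoms, and let $\I^\circ=\{I^\circ\mid I\in\I\}$.

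\begin{theorem}\label{thm:normal}
Let $\Pi$ be any program, $D$ a database, and $G^\circ$ the canonical grounder of $\Pi^\circ[D]$. The following hold:
\begin{enumerate}
\item In each world $\omega$, the stable models of $\Pi^\circ[D]$ form the set $S(\omega)^\circ$.
\item $G^\circ$ is an ultimate grounder of $\Pi^\circ[D]$.
\item $\Fin(G^\circ)$ is the union of the sets $\Fin(G)$ over all grounders $G$ of $\Pi[D]$.
\end{enumerate}
In particular, $P_{G^\circ}(\I^\circ)\ge P_G(\I)$ for every such $G$ and every $\I$.
\end{theorem}

\section{Programs Without an Ultimate Grounder}\label{sec:none}

By Theorem~\ref{thm:ultimate}, we may add either even cycles or constraints to stratified programs. We now show that we may not add both. Let $\Unif\params{n}$ be the uniform distribution over $[n]$. The program $\Pi_n$ has four groups of rules. Below, $j$ ranges over $\{1,2\}$, $i$ ranges over $\{0,1,2\}$, and $\oplus$ is addition modulo $3$.

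The first group makes free decisions, for $0\le k\le n$, and turns those for $k=0$ into a mode:
\begin{gather*}
\neg\p{Out}(k,j)\ra\p{In}(k,j)\qquad \neg\p{In}(k,j)\ra\p{Out}(k,j)\\
\p{Out}(0,1),\p{Out}(0,2)\ra\p{Mode}(0)\qquad \p{In}(0,1)\ra\p{Mode}(1)\\
\p{Out}(0,1),\p{In}(0,2)\ra\p{Mode}(2)\\
\p{In}(0,1),\p{In}(0,2)\ra\p{Flag}(1)\qquad \p{In}(0,1),\p{In}(0,2)\ra\p{Stop}(1).
\end{gather*}
The second group, for $k\in[n]$, shares one sample among several rules:
\begin{gather*}
\ra\p{Val}(\Unif\params{n})\qquad \p{Out}(k,j)\ra\p{Copy}(\Unif\params{n})\\
\p{Val}(x)\ra\p{Seen}\qquad \neg\p{Seen}\ra\bot\\
\p{Val}(x),\p{In}(x,1),\p{In}(x,2)\ra\p{Trap}.
\end{gather*}
The third group builds an infinite chain once $\p{Trap}$ holds:
\begin{gather*}
\p{Trap}\ra\p{Succ}(0,1)\qquad \p{Succ}(x,y)\ra\p{Succ}(y,\Inc\params{y})\\
\p{Trap}\ra\p{Pos}(0,0)\qquad \p{Pos}(x,i),\p{Succ}(x,y)\ra\p{Pos}(y,i\oplus1)\\
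\p{Succ}(x,y)\ra\p{Less}(x,y)\qquad \p{Less}(x,x)\ra\bot\\
\p{Less}(x,y),\p{Succ}(y,z)\ra\p{Less}(x,z).
\end{gather*}
The fourth group is contradictory on the whole chain, but finitely many of its instances do not reveal this:
\begin{gather*}
\p{Trap}\ra\p{Go}(0)\qquad \p{Go}(x),\p{Succ}(x,y),\neg\p{Stop}(y)\ra\p{Go}(y)\\
\p{Pos}(y,i),\neg\p{Go}(y),\neg\p{Mode}(i\oplus1)\ra\p{Stop}(y)\\
\p{Go}(x),\p{Succ}(x,y),\p{Succ}(y,z),\p{Stop}(z),\p{Pos}(z,i)\ra\p{Flag}(i)\\
\p{Trap},\p{Mode}(i),\neg\p{Flag}(i)\ra\bot\\
\p{Trap},\p{Mode}(i),\p{Flag}(i\oplus1)\ra\bot.
\end{gather*}

If the shared sample has value $o$, a finite grounding must exclude the branch with $\p{In}(o,1)$ and $\p{In}(o,2)$. It can do so only by leaving the sample unrequested on that branch. But the grounder has to select a requesting rule before it knows $o$.

\begin{theorem}\label{thm:none}
Let $n\ge2$, and take the empty database. All odd cycles of $\dg(\Pi_n)$ run along the loop on $\p{Aux}$. There are distinct sets $\I_1,\dots,\I_n$ such that:
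\begin{enumerate}
\item for each $o\in[n]$, some grounder $G$ has $P_G(\I_o)=1/n$, and
\item every grounder has error probability at least $1-1/n$.
\end{enumerate}
Hence $\Pi_n$ has no ultimate grounder. The canonical grounder of $\Pi_n^\circ$ has error probability zero.
\end{theorem}

\section{Conclusions}

Layered programs have a computable ultimate grounder, and in the sense of Theorem~\ref{thm:dichotomy} no weaker condition on dependency graphs guarantees one. Without computability, ultimate grounders exist for tame programs and for programs with private samples, and thus for every program after a rewriting. They need not exist before it. Our two conditions for existence are only sufficient, and an exact description of the patterns that guarantee existence remains open. We have also not addressed efficiency: the branching grounder enumerates the stable models of the earlier components.

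\begin{thebibliography}{99}
\bibitem{Alv} M. Alviano. Generative Datalog and answer set programming -- extended abstract. In \emph{JELIA}, 2023.
\bibitem{ALMP} M. Alviano, M. Lanzinger, M. Morak, and A. Pieris. Generative Datalog with stable negation. In \emph{PODS}, 2023. Numbering follows arXiv:2206.12247.
\bibitem{BCKOV} V. B\'ar\'any, B. ten Cate, B. Kimelfeld, D. Olteanu, and Z. Vagena. Declarative probabilistic programming with Datalog. \emph{ACM Trans. Database Syst.} 42(4), 2017.
\bibitem{BBC} S. Baselice, P. A. Bonatti, and G. Criscuolo. On finitely recursive programs. \emph{Theory Pract. Log. Program.} 9(2), 2009.
\bibitem{CCIL} F. Calimeri, S. Cozza, G. Ianni, and N. Leone. Computable functions in ASP: theory and implementation. In \emph{ICLP}, 2008.
\bibitem{Dung} P. M. Dung. On the relations between stable and well-founded semantics of logic programs. \emph{Theor. Comput. Sci.} 105(1), 1992.
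\bibitem{HEX} T. Eiter, M. Fink, G. Ianni, T. Krennwallner, C. Redl, and P. Sch\"uller. A model building framework for answer set programming with external computations. \emph{Theory Pract. Log. Program.} 16(4), 2016.
\bibitem{Fages} F. Fages. Consistency of Clark's completion and existence of stable models. \emph{Methods Log. Comput. Sci.} 1, 1994.
\bibitem{FKMP} R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: semantics and query answering. \emph{Theor. Comput. Sci.} 336(1), 2005.
\bibitem{GL} M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. In \emph{ICLP/SLP}, 1988.
\bibitem{GCH} L. Gerlach, D. Carral, and M. Hecher. Finite groundings for ASP with functions: a journey through consistency. In \emph{IJCAI}, 2024. arXiv:2405.15794.
\bibitem{GKKL} M. Grohe, B. L. Kaminski, J.-P. Katoen, and P. Lindner. Generative Datalog with continuous distributions. In \emph{PODS}, 2020.
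\bibitem{Kunen} K. Kunen. Signed data dependencies in logic programs. \emph{J. Log. Program.} 7(3), 1989.
\bibitem{LT} V. Lifschitz and H. Turner. Splitting a logic program. In \emph{ICLP}, 1994.
\bibitem{Minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Sato} T. Sato. A statistical learning method for logic programs with distribution semantics. In \emph{ICLP}, 1995.
\bibitem{Turner} H. Turner. A monotonicity theorem for extended logic programs. In \emph{ICLP}, 1993.
\bibitem{VG} A. Van Gelder. The alternating fixpoint of logic programs with negation. \emph{J. Comput. Syst. Sci.} 47(1), 1993.
\end{thebibliography}

\newpage
\appendix
\onecolumn

\section{Related Work}

The closest work is~\cite{ALMP}, which introduced the language, grounders and their comparison. To our knowledge, its results for positive and stratified programs are the only earlier optimality theorems for these grounders. Alviano~\cite{Alv} discusses implementing the language on top of answer set solvers. Our proofs draw on several ideas from logic programming and databases.
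\begin{itemize}
\item Describing a probabilistic program by a product measure on total choices goes back to Sato's distribution semantics~\cite{Sato}. Generating cycles are a predicate-level variant of the cycles excluded by weak acyclicity~\cite{FKMP}, a condition that was applied to generative Datalog in~\cite{BCKOV}.

\item Grounding a part of a program separately for each stable model of the preceding parts is used by Eiter et al.~\cite{HEX} for programs with external atoms. The branching grounder adapts this strategy. What we add is that it yields a monotone grounder, that this grounder is ultimate on layered programs, and the converse in Theorem~\ref{thm:dichotomy}.

\item Finite groundings for programs with function symbols are studied by Calimeri et al.~\cite{CCIL} and by Gerlach, Carral and Hecher~\cite{GCH}. The latter show that consistency is undecidable even for programs with finitely many answer sets, all of them finite. Our treatment of (L2) in Theorem~\ref{thm:dichotomy} follows the same plan of testing a machine simulation with a constraint. They also obtain finite groundings for such programs, given a test for the atoms that occur in no answer set. Their procedure replaces some rules by new constraints, whereas a grounder may only select existing rules.

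\item The theory of signed programs and of programs without odd cycles is due to Kunen~\cite{Kunen}, Dung~\cite{Dung}, Turner~\cite{Turner} and Fages~\cite{Fages}. Lemma~\ref{lem:signed} is known from this work, and we include its short proof. We also use the alternating fixpoint~\cite{VG} and splitting~\cite{LT}.

\item It is known from an example of Fages~\cite{Fages} that stable models are not compact. Baselice et al.~\cite{BBC} prove compactness for finitely recursive programs. The last two groups of $\Pi_n$ exploit the same phenomenon as Fages' example, but use no odd cycle other than constraints.
\end{itemize}

\section{Section~\ref{sec:prelim}: Preliminaries}

We use the following facts without further mention.
\begin{itemize}
\item By safety, only finitely many rules of $\Gr$ or of $\Pi_\omega$ have their positive body inside a given finite set.
\item If $\act(H)\subseteq\dom(s)$ and $s\subseteq s'$, then $\sms(H\cup s)=\sms(H\cup s')$, as the additional rules never fire. In particular, $S(\omega)$ depends only on the values of the samples.
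\item A stable model stays stable when rules that it satisfies are added.
\end{itemize}
We also use the splitting theorem~\cite{LT}. Let $Q,Q'$ be ground programs, and let $A$ be a set of atoms that contains every atom of $Q$ and no head of $Q'$. For $M\subseteq A$, obtain the \emph{residual} $\rsd{Q'}{M}$ by deleting the rules with a literal over $A$ that is false in $M$, and erasing the literals over $A$ from the other rules. Then
\[
\sms(Q\cup Q')=\{M\cup N\mid M\in\sms(Q),\ N\in\sms(\rsd{Q'}{M})\}.
\]
When a world $\omega$ is fixed, $Q_i$ is the set of rules of $\Pi_\omega$ with head predicate in $C_i$, and $Q_{\le i}=Q_1\cup\dots\cup Q_i$. Residuals of subsets of $Q_i$ are taken with $A$ the set of atoms over $C_1,\dots,C_{i-1}$.

\subsection*{Proof of Lemma~\ref{lem:worlds}}

The map that sends $s\subseteq\omega$ to the restriction of $\omega$ to $\act(G(s))$ is monotone. Its prefixpoints are the terminals included in $\omega$. By the Knaster--Tarski theorem there is a least one, and it is a fixpoint. This proves the first claim.

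The minimal terminals are therefore the choices $s_G(\omega)$, and for such a terminal $s$ we have $s_G(\omega')=s$ exactly if $\omega'\supseteq s$. If $G(s)$ is finite, then so is $s$. Thus $\Fin(G)$ is the disjoint union of the countably many cylinders $\{\omega\mid\omega\supseteq s\}$, where $s$ ranges over the minimal terminals with $G(s)\cup s$ finite. The measure of such a cylinder is the weight of $s$, and $S$ has the constant value $\sms(G(s)\cup s)$ on it. Summing gives the formula. \qed

\medskip
By monotonicity, $\omega\in\Fin(G)$ as soon as $G(t)$ is finite for some terminal $t\subseteq\omega$.

\subsection*{Auxiliary Lemmas}

\begin{lemma}\label{lem:eval}
Let $H\subseteq\Gr$ be coherent, possibly extended by ordinary facts, and let $\omega$ be a world.
\begin{enumerate}
\item For every $X$, the set $\Gamma_{H\cup\omega}(X)$ consists of $Y=\Gamma_{H/\omega}(X)$ and of the atoms $\alpha$ and $\p{Res}(\alpha,\omega(\alpha))$, for each activation rule $\sigma\in H$ with head $\alpha$, $B^+(\sigma)\subseteq Y$ and $B^-(\sigma)\cap X=\emptyset$.
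\item The map $\ord$ is a bijection from $\sms(H\cup\omega)$ to $\sms(H/\omega)$. Its inverse adds $\alpha$ and $\p{Res}(\alpha,\omega(\alpha))$ for each activation rule of $H$ with head $\alpha$ and a true body.
\item Suppose that $H\subseteq\Gr$, that $\sms(H/\omega)=\sms(\Pi_\omega)$, and that $H$ contains every activation rule whose body is true in one of these models. Then $\sms(H\cup\omega)=S(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set described in (1) is closed under the reduct of $H\cup\omega$. Indeed, a rule with an ordinary head that fires in it has only Result atoms that agree with $\omega$, and so yields a rule of $H/\omega$ that fires in $Y$. For the other inclusion, use induction on the derivation of $Y$. When a rule of $H/\omega$ fires, the activation rules of the underlying rule of $H$ are present by coherence, and they fire too. They supply its Result atoms, so the underlying rule fires. This proves (1). Only ordinary atoms are negated, so (2) follows from (1). Applying (2) to $H$ and to $\Gr$ gives (3).
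\end{proof}

For a ground program $R$, the operator $\Gamma_R$ is antitone. Let $T_R$ be the least fixpoint of $\Gamma_R\circ\Gamma_R$, and let $U_R=\Gamma_R(T_R)$. Then $\Gamma_R(U_R)=T_R$ and $T_R\subseteq U_R\subseteq\Gamma_R(\emptyset)$. Every stable model of $R$ lies between $T_R$ and $U_R$.

\begin{lemma}\label{lem:robust}
If $R'\subseteq R$ contains every rule of $R$ whose positive body is included in $U_R$, then $\sms(R')=\sms(R)$.
\end{lemma}

\begin{proof}
Write $\Gamma,\Gamma',T,U$ for $\Gamma_R,\Gamma_{R'},T_R,U_R$. We have $\Gamma'(X)\subseteq\Gamma(X)$ for all $X$, with equality if $\Gamma(X)\subseteq U$. Hence every stable model of $R$ is stable for $R'$.

Conversely, let $M=\Gamma'(M)$ and $Y=T\cap M$. Then $\Gamma(\Gamma(Y))\subseteq T\subseteq U$, and $\Gamma(Y)\supseteq\Gamma(M)\supseteq M$. It follows that
\[
\Gamma(\Gamma(Y))=\Gamma'(\Gamma(Y))\subseteq\Gamma'(M)=M.
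\]
So $Y$ is a prefixpoint of $\Gamma\circ\Gamma$, which gives $T\subseteq Y\subseteq M$. Therefore $\Gamma(M)\subseteq U$, and $\Gamma(M)=\Gamma'(M)=M$.
\end{proof}

\begin{lemma}\label{lem:signed}
Fix a world $\omega$. Let $i>r$ and $R=\rsd{Q_i}{M}$, for a set $M$ of atoms over $C_1,\dots,C_{i-1}$. Then $U_R$ is the union of two, possibly equal, stable models of $R$. Consequently, for $i\ge r$, every stable model of $Q_{\le i}$ extends to a stable model of $\Pi_\omega$.
\end{lemma}

\begin{proof}
The component $C_i$ has no odd cycle. So all walks within $C_i$ from a fixed vertex to a given vertex pass negative edges with the same parity. This splits the atoms over $C_i$ into sets $A_0$ and $A_1$, such that positive edges stay on their side and negative edges change sides. For $b\in\{0,1\}$, the set $\Gamma_R(X)\cap A_b$ then depends only on $X\cap A_{1-b}$. Since $\Gamma_R$ exchanges $T_R$ and $U_R$, both sets $(T_R\cap A_b)\cup(U_R\cap A_{1-b})$ are fixpoints of $\Gamma_R$. Their union is $U_R$. The last claim follows by splitting.
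\end{proof}

\begin{lemma}\label{lem:finite}
Let $\omega$ be proper, and let $C$ be a set of predicates that induces no generating cycle. The closure of a finite set of atoms under the rules of $\Pi_\omega$ with head predicate in $C$, with negative literals ignored, is finite.
\end{lemma}

\begin{proof}
Treat the strongly connected components of the positive edges within $C$ in topological order. Consider a rule with its head in the current one and a $\Delta$-term over an infinite sample space. It has no positive body predicate in the current component, since that would give a generating cycle. By induction, finitely many of its instances fire. The remaining rules use only constants that are already present, that occur in $\Pi[D]$, or that lie in a finite sample space.
\end{proof}

\begin{lemma}\label{lem:single}
Let $H\subseteq\Gr$ be finite, and let $t$ be a choice with $\dom(t)=\act(H)$. Suppose that $\sms(H\cup t)=S(\omega)$ for all worlds $\omega\supseteq t$. Then some grounder $G$ has all these worlds in $\Fin(G)$.
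\end{lemma}

\begin{proof}
Put $G(s)=H$ if $s$ agrees with $t$ wherever both are defined, and $G(s)=\Gr$ otherwise. This function is monotone. A terminal of the first kind includes $t$, and a terminal of the second kind is defined on all samples. In both cases the stable models are correct. Finally, $t$ is a terminal with $G(t)$ finite.
\end{proof}

\section{Section~\ref{sec:layered}: Layered Negation}

\subsection*{Proof of Proposition~\ref{pro:branch}}

\emph{Coherence and computability.} An activation rule has the same negative body as its result rule, and a smaller positive body. Hence each $E_i(M,s)$ is coherent, and so is each $H_i(s)$. If $s$ is finite, the construction involves only the constants of $\Pi[D]$ and $s$, so all its steps are finite and effective.

\emph{Monotonicity.} Let $s\subseteq s'$. We show by induction that $H_i(s)\subseteq H_i(s')$, with equality if $\act(H_i(s))\subseteq\dom(s)$. If $\act(H_{i-1}(s))\not\subseteq\dom(s)$, then $H_i(s)=H_{i-1}(s)\subseteq H_{i-1}(s')\subseteq H_i(s')$, and the condition for equality fails. Otherwise $H_{i-1}(s)=H_{i-1}(s')$, and the same sets $M=\ord(I)$ are used for $s$ and for $s'$. The inclusion holds because $V_i(M,\cdot)$ is monotone. Every Active atom of $V_i(M,s)$ is a head in $E_i(M,s)$. So if $\act(H_i(s))\subseteq\dom(s)$, then $V_i(M,s)$ is closed under the rules of $s'$, and equality follows.

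\emph{Correctness.} Let $s$ be a terminal and $\omega\supseteq s$ a world. We have just seen that $H_m(s)=H_m(\omega)$, so it suffices to prove $\sms(H_m(\omega)\cup\omega)=S(\omega)$. Put $K_i=H_i(\omega)/\omega\subseteq Q_{\le i}$. We show $\sms(K_i)=\sms(Q_{\le i})$ by induction.

By Lemma~\ref{lem:eval}(2) and the induction hypothesis, the sets $M$ used in step $i$ are the stable models of $Q_{\le i-1}$. Fix one, and let $R=\rsd{Q_i}{M}$. Lemma~\ref{lem:eval}(1), applied to $\Gr_i\cup M$, gives
\begin{equation}\label{eq:V}
\ord(V_i(M,\omega))=M\cup\Gamma_R(\emptyset).
\end{equation}
A rule of $R$ whose positive body lies in $\Gamma_R(\emptyset)$ stems from some $\sigma\in\Gr_i$ that negates no atom of $M$ and whose Result atoms agree with $\omega$. By Lemma~\ref{lem:eval}(1) again, $B^+(\sigma)\subseteq V_i(M,\omega)$, so $\sigma\in E_i(M,\omega)$. Lemma~\ref{lem:robust} now shows that $\rsd{(K_i\cap Q_i)}{M}$ and $R$ have the same stable models. Splitting completes the induction.

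Finally, let the body of an activation rule $\sigma\in\Gr_i$ be true in some $N\in\sms(\Pi_\omega)$. The restriction $M$ of $N$ to $C_1,\dots,C_{i-1}$ is used in step $i$. The restriction of $N$ to $C_i$ is a stable model of $\rsd{Q_i}{M}$, so by~\eqref{eq:V} it lies in $V_i(M,\omega)$. Hence $\sigma\in E_i(M,\omega)$, and Lemma~\ref{lem:eval}(3) applies. \qed

\subsection*{Proof of Theorem~\ref{thm:layered}}

Let $\omega$ be proper, and suppose that all members of $S(\omega)$ are finite. By Lemma~\ref{lem:eval}(2), so are all stable models of $\Pi_\omega$. We show by induction that $H_i(\omega)$ is finite. Since $H_{i-1}(\omega)$ is finite, step $i$ uses finitely many sets $M$, all of them finite. Fix one, and let $R=\rsd{Q_i}{M}$. By~\eqref{eq:V} and safety, it suffices to show that $\Gamma_R(\emptyset)$ is finite.

\textbf{Case 1.} $C_i$ contains no generating cycle. Then Lemma~\ref{lem:finite} applies.

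\textbf{Case 2.} $C_i$ contains a generating cycle. By (L1), $R$ has no negative literals, so $M\cup\Gamma_R(\emptyset)$ is a stable model of $Q_{\le i}$. By (L2), $i>r$. By Lemma~\ref{lem:signed}, this model extends to a stable model of $\Pi_\omega$, and is therefore finite.

Thus $\GB(\omega)$ is finite. As $\omega$ is a terminal, $\omega\in\Fin(\GB)$. Conversely, if $\omega\in\Fin(G)$ for any grounder $G$, then all members of $S(\omega)$ are finite. This gives the stated equivalence, and shows that $\Fin(\GB)$ contains all proper worlds of $\Fin(G)$. Lemma~\ref{lem:worlds} concludes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:dichotomy}}

A program that conforms to a layered pattern is layered. So (1) implies (2) by Proposition~\ref{pro:branch} and Theorem~\ref{thm:layered}. Now let $\mathsf{K}$ violate (L1) or (L2). We reduce from the halting problem for two-counter machines started with zero counters, which is undecidable~\cite{Minsky}.

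\head{The simulation.}
For the $e$-th machine, with initial state $q_0$ and halting state $q_f$, take the positive rules
\begin{gather*}
\p{Run}\ra\p{Num}(0)\qquad
\p{Num}(x)\ra\p{Mark}(x,\Done\params{e,x})\qquad
\p{Mark}(x,0)\ra\p{Succ}(x,\Inc\params{x})\\
\p{Succ}(x,y)\ra\p{Num}(y)\qquad
\p{Mark}(x,1)\ra\p{Conf}_{q_0}(0,0)\qquad
\p{Conf}_{q_f}(x,y)\ra\p{Halt}.
\end{gather*}
For an increment of the first counter add $\p{Conf}_q(x,y),\p{Succ}(x,x')\ra\p{Conf}_{q'}(x',y)$. For a zero test with decrement add
\[
\p{Conf}_q(0,y)\ra\p{Conf}_{q'}(0,y)\qquad\text{and}\qquad \p{Conf}_q(x,y),\p{Succ}(x',x)\ra\p{Conf}_{q''}(x',y).
\]
The second counter is treated in the same way.

Suppose that $\p{Run}$ holds, in an arbitrary world. The Succ atoms follow a sequence $c_0=0,c_1,\dots$ that continues as long as the marks are $0$. The mark and the successor of an element depend only on that element. So if the mark $1$ appears, the sequence ends there and has no repetition. Each derived Conf atom then describes a reachable configuration, with $c_l$ standing for $l$. Hence, \emph{in every world, $\p{Halt}$ is derivable only if the machine halts}.

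There is exactly one proper world $\omega_0$, and it is computable. If the machine halts after $l$ steps, the sequence in $\omega_0$ is $0,\dots,l$. Then the rules derive finitely many atoms from $\p{Run}$, and $\p{Halt}$ is among them.

\head{Fitting the pattern.}
Let $R_0,R_1,\dots,R_k=R_0$ be a generating cycle of $\mathsf{K}$ that witnesses the violation, with its first edge generating. We assign a vertex of $\mathsf{K}$ to each predicate. All predicates above get $R_0$. Each head predicate $X$ receives copies $X^1,\dots,X^k=X$, where $X^j$ gets $R_j$. We replace $X$ by $X^1$ in all heads and add the rules $X^j(\bar x)\ra X^{j+1}(\bar x)$ for $1\le j<k$. This does not change what is derived over the original predicates.

To \emph{follow} a walk of $\mathsf{K}$ is to take a predicate $Z_j$ of arity zero for its $j$-th vertex, assigned to that vertex, and to add $Z_{j-1}\ra Z_j$ or $\neg Z_{j-1}\ra Z_j$ according to the sign of the $j$-th edge. The predicates are fresh unless stated otherwise. We call the rules added in the next two cases \emph{control rules}.

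\textbf{Case 1.} (L1) fails. Some cycle through $R_0$ has a negative edge. Traversed twice, it passes negative edges an even and nonzero number of times. Follow this walk, starting with $\p{Halt}$ and ending with $\p{Run}$. In a stable model, $\p{Run}$ and $\p{Halt}$ then have the same truth value, and this value determines the model. There is always a stable model in which both are false, and it contains no atom of the simulation. There is one in which both are true exactly if the simulation derives $\p{Halt}$ from $\p{Run}$. Indeed, the reduct for such a model derives $\p{Run}$ from the rule for the last negative edge.

\textbf{Case 2.} (L2) fails. Add the fact $\p{Run}$. Choose a nonempty walk from $R_0$ to a vertex on an odd cycle. Follow that cycle, starting and ending with a fresh predicate $Y$ at that vertex. Starting with $\p{Halt}$, follow the walk except for its last edge. Let $\ell$ be the literal over the last predicate so obtained whose sign is that of the last edge. It is equivalent to $\p{Halt}$ or to $\neg\p{Halt}$. In the former case add the rule $\ell\ra Y$. In the latter case add $\ell$ to the body of the rule for $Y$. If $\p{Halt}$ is not derived, we are left with an odd loop and there is no stable model. If it is derived, then the value of $Y$ is fixed and there is exactly one stable model.

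Finally, replace each atom $X(\bar t)$ by $R(c_X,\bar t,0,\dots,0)$, where $R$ is the vertex assigned to $X$, the constant $c_X$ identifies $X$, and the zeros pad the arity to three. This only renames the ground rules. The resulting program $\Pi^e$ conforms to $\mathsf{K}$ and is computable from $e$. In both cases, the size of $S(\omega_0)$ tells whether the machine halts.

\head{The reduction.}
The program $\Pi^e$ has a grounder with error probability zero on the empty database. If the machine does not halt, the control rules alone have the stable models $S(\omega)$ for every world $\omega$, so the constant function that returns them is such a grounder. If the machine halts, then $\Gamma_{\Gr\cup\omega_0}(\emptyset)$ is finite. All sets $V_i(M,\omega_0)$ of the branching construction lie within it, so $\omega_0\in\Fin(\GB)$.

Any ultimate grounder $G$ of $\Pi^e$ therefore has $\omega_0\in\Fin(G)$. Let $s_0=\emptyset$, and let $s_{j+1}$ be the restriction of $\omega_0$ to $\act(G(s_j))$. This sequence increases within the finite set $s_G(\omega_0)$. So each $G(s_j)$ is finite, and the sequence reaches a terminal $s$. An algorithm as in (2) would let us compute $s$ and $\sms(G(s)\cup s)=S(\omega_0)$, and thereby decide whether the machine halts. \qed

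\section{Section~\ref{sec:arbitrary}: Arbitrary Negation}

\subsection*{Proof of Theorem~\ref{thm:canon}}

\emph{$\GC$ is a coherent grounder.} All three kinds of values in Definition~\ref{def:canon} are coherent. For monotonicity, let $s\subseteq s'$. If $s$ falls under case (1) or (3), then $s'$ falls under the same case and has the same value. Let $s$ fall under case (2), with index $k$. The prefixes of $s'$ of length below $k$ are included in $s$, so they are not final. Hence $\GC(s')$ contains $\tau_1,\dots,\tau_k$, whichever case applies to $s'$.

A choice under case (2) is not a terminal. Under case (1), $\sms(H_t\cup s)=\sms(H_t\cup t)=S(\omega)$ for all worlds $\omega\supseteq s$. Under case (3), $s$ is defined on all samples, so $\sms(\Gr\cup s)=S(\omega)$ for all worlds $\omega\supseteq s$.

\emph{$\Fin(G)\subseteq W$ for coherent $G$.} Let $\omega\in\Fin(G)$, $s=s_G(\omega)$ and $H=G(s)$. The finite choice $s$ shows that $\omega$ is settled. Since $\sms(H\cup\omega)=S(\omega)$, Lemma~\ref{lem:eval}(2) shows that $H/\omega$ is a core of $\Pi_\omega$.

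\emph{$W\subseteq\Fin(\GC)$.} Let $\omega\in W$, and let $K$ be a core of $\Pi_\omega$. Then $\Pi_\omega$ has finitely many stable models, all finite. For each rule of $K$, select a rule of $\Gr$ that yields it, together with the activation rules required for coherence. Also select each activation rule whose body is true in a stable model of $\Pi_\omega$. Finitely many rules have been selected.

Choose $k$ so large that $\alpha_1,\dots,\alpha_k$ include all Active heads of the selected rules, and all samples of a finite choice witnessing that $\omega$ is settled. Let $H$ consist of the selected rules and $\tau_1,\dots,\tau_k$, and let $t\subseteq\omega$ be the prefix of length $k$. The set $H$ is finite and coherent, $\act(H)=\dom(t)$, and $H/\omega=K$. By Lemma~\ref{lem:eval}(3), for all worlds $\omega'\supseteq t$,
\[
\sms(H\cup t)=\sms(H\cup\omega)=S(\omega)=S(\omega').
\]
So $t$ is final. The shortest final prefix of $\omega$ is then a terminal on which $\GC$ is finite. The last claim of the theorem follows from Lemma~\ref{lem:worlds}. \qed

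\subsection*{Proof of Lemma~\ref{lem:compact}}

We first find a core of $Q=Q_{\le r}$, and then add the remaining components one at a time.

\head{Step 1: reduction to finitely many stratified programs.}
Let $F$ be the set of atoms in $\Gamma_Q(\emptyset)$ that have a bounded predicate. The predicates that are not positively reachable from a generating cycle are closed under positive predecessors and induce no generating cycle. The other bounded predicates have arity zero. By Lemma~\ref{lem:finite}, $F$ is finite.

For $K\subseteq Q$ and $X\subseteq F$, obtain $K^X$ from $K$ by deleting the rules that negate an atom of $X$, and erasing the remaining negative literals over bounded predicates. Each of $C_1,\dots,C_r$ can reach an odd cycle. By tameness, every negative edge inside one of them leaves a bounded predicate. So $K^X$ is stratified along $C_1,\dots,C_r$ and has a unique stable model $N_K(X)$.

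All stable models of $K$ and of $K^X$ lie within $\Gamma_Q(\emptyset)$. For a set $M\subseteq\Gamma_Q(\emptyset)$ with $M\cap F=X$, the programs $K$ and $K^X$ have the same reduct. Therefore
\begin{equation}\label{eq:guess}
\sms(K)=\{N_K(X)\mid X\subseteq F,\ N_K(X)\cap F=X\}.
\end{equation}
In particular, $Q$ has finitely many stable models. They are finite, because by Lemma~\ref{lem:signed} they extend to stable models of $\Pi_\omega$. Hence the set $K_0$ of rules of $Q$ whose positive body lies in one of these models is finite. Whenever $K_0\subseteq K\subseteq Q$, we have $\sms(Q)\subseteq\sms(K)$.

\head{Step 2: a core of $Q$.}
We construct a finite $K$ with $K_0\subseteq K\subseteq Q$ such that
\begin{equation}\label{eq:agree}
N_K(X)\cap F=N_Q(X)\cap F\qquad\text{for all }X\subseteq F.
\end{equation}
Start with $F_r=F$, and proceed for $j=r,\dots,1$. For each $X$, the part of $N_Q(X)$ over $C_j$ is the least model of a positive program, namely the residual of $Q_j^X$ with respect to the earlier part of $N_Q(X)$. For each atom of $F_j$ in this least model, fix a finite derivation. Let $K_j$ consist of $K_0\cap Q_j$ and of rules of $Q_j$ that yield the rules of these derivations, for all $X$. Let $F_{j-1}$ be $F_j$ together with all atoms of $K_j$. All these sets are finite, and $F=F_r\subseteq\dots\subseteq F_0$. Put $K=K_1\cup\dots\cup K_r$.

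We show by induction on $j=1,\dots,r$ that $N_K(X)$ and $N_Q(X)$ agree on the atoms of $F_j$ over $C_j$. An atom of $K_j$ over an earlier component $C_i$ belongs to $F_{j-1}\subseteq F_i$, so the two models agree on it. Hence the residual of $K_j^X$ with respect to the earlier part of $N_K(X)$ is a subset of the positive program above, and it contains the fixed derivations. The two least models thus agree on $F_j$. This proves~\eqref{eq:agree}.

Now let $M\in\sms(K)$ and $X=M\cap F$. By~\eqref{eq:guess} and~\eqref{eq:agree}, $N_Q(X)\cap F=X$. So $N_Q(X)$ is a stable model of $Q$, and hence of $K$. By~\eqref{eq:guess}, $K$ has only one stable model whose intersection with $F$ is $X$. Thus $M=N_Q(X)\in\sms(Q)$, and $K$ is a core of $Q$.

\head{Step 3: the remaining components.}
Let $i>r$, and suppose that $Q_{\le i-1}$ has a core. It then has finitely many stable models $M$, all finite. For each of them let $R_M=\rsd{Q_i}{M}$. By Lemma~\ref{lem:signed}, each stable model of $R_M$ is part of a stable model of $\Pi_\omega$, and so is finite. By the same lemma, $U_{R_M}$ is finite.

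Let $K'$ be the finite set of rules of $Q_i$ whose positive body lies in $M\cup U_{R_M}$ for some $M$. By Lemma~\ref{lem:robust}, $\sms(\rsd{K'}{M})=\sms(R_M)$ for every $M$. By splitting, adding $K'$ to the core of $Q_{\le i-1}$ gives a core of $Q_{\le i}$. For $i=m$ this is a core of $\Pi_\omega$. \qed

\subsection*{Proof of Theorem~\ref{thm:ultimate}}

Let $G$ be any grounder and $\omega\in\Fin(G)$ a proper world. Then $\omega$ is settled, and all members of $S(\omega)$ are finite. By Theorem~\ref{thm:canon} and Lemma~\ref{lem:worlds}, it suffices to find a core of $\Pi_\omega$.

If $\Pi$ is tame, Lemma~\ref{lem:compact} provides one. It does so for every proper world whose stable models are all finite, which also gives the stated description of $\Fin(\GC)$.

Suppose that $\Pi$ has private samples, and let $H=G(s_G(\omega))$. Consider a result rule of $H$ that lacks one of its activation rules $B\ra\alpha$. No other rule of $\Gr$ has the head $\alpha$. So no atom $\p{Res}(\alpha,o)$ is derivable from $H\cup\omega$, and the result rule never fires. Deleting all such rules leaves a finite coherent set $H'$ with $\sms(H'\cup\omega)=S(\omega)$. By Lemma~\ref{lem:eval}(2), $H'/\omega$ is a core of $\Pi_\omega$. \qed

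\subsection*{Proof of Theorem~\ref{thm:normal}}

Here $\Gr$ and $S$ refer to $\Pi[D]$. The key observation is that $(\Pi^\circ)_\omega$ is the program $\Gr\cup\omega$, with Active and Result renamed to Ask and Got.

\emph{Item (1).} The activation rules of $\Pi^\circ$ are $\p{Ask}^\delta_k(\bar c)\ra\p{Active}^\delta_k(\bar c)$. The claim follows from the observation and Lemma~\ref{lem:eval}(2).

\emph{Item (2).} These activation rules have distinct heads. So $\Pi^\circ$ has private samples, and Theorem~\ref{thm:ultimate} applies.

\emph{Item (3).} By Theorem~\ref{thm:canon} and item (1), $\omega\in\Fin(G^\circ)$ if and only if $\omega$ is settled for $\Pi[D]$ and $\Gr\cup\omega$ has a core. If $\omega\in\Fin(G)$ and $s=s_G(\omega)$, then $\omega$ is settled and $G(s)\cup s$ is such a core.

Conversely, let $K$ be a core of $\Gr\cup\omega$, and let the finite choice $s$ witness that $\omega$ is settled. We may assume that $\dom(s)$ consists of samples. Call an Active atom $\alpha$ \emph{live} if $K$ contains both a rule with head $\alpha$ and the rule $\alpha\ra\p{Res}(\alpha,\omega(\alpha))$. Otherwise call $\alpha$ and its Result atoms \emph{dead}. A dead Result atom is not derivable from $K$, so we may delete from $K$ all rules with such an atom in the body.

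Obtain $K'$ from $K$ by adding all rules of $\omega$ and, for each dead $\alpha\in\dom(s)$, some rule of $\Gr$ with head $\alpha$. The rules whose head is not dead are the same in $K$ and $K'$, and they mention no dead atom. By splitting, each of their stable models extends uniquely to a stable model of $K$, and uniquely to one of $K'$. Every $I\in\sms(K)=S(\omega)$ satisfies $K'\subseteq\Gr\cup\omega$, and so is stable for $K'$. Hence the two extensions coincide, and $\sms(K')=S(\omega)$.

The set $H=K'\cap\Gr$ is finite, and the restriction $t$ of $\omega$ to $\act(H)$ includes $s$. So $\sms(H\cup t)=S(\omega')$ for all worlds $\omega'\supseteq t$. Lemma~\ref{lem:single} gives a grounder $G$ with $\omega\in\Fin(G)$.

The final inequality follows from items (1) and (3) and Lemma~\ref{lem:worlds}. \qed

\section{Section~\ref{sec:none}: Programs Without an Ultimate Grounder}

Let $a=\p{Active}^{\Unif}_0(n)$. Its activation rules are $\ra a$ and $\p{Out}(k,j)\ra a$, for $k\in[n]$ and $j\in\{1,2\}$. All other samples belong to $\Inc$. Fix proper worlds $\omega_1,\dots,\omega_n$ that differ only on $a$, with $\omega_o(a)=o$. Every proper world agrees with one of them on all samples. It then has the same stable models and the same least terminals.

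In this section the arguments of Mode and Flag, and all congruences, are taken modulo $3$. A \emph{decision} selects one of $\p{In}(k,j)$ and $\p{Out}(k,j)$ for all $k$ and $j$. Each decision yields exactly one Mode atom. It is \emph{special} if it selects $\p{In}(0,1)$ and $\p{In}(0,2)$, and in that case it yields $\p{Mode}(1)$, $\p{Flag}(1)$ and $\p{Stop}(1)$. On the chain $0,1,2,\dots$, and with the Trap, Succ and Pos atoms omitted, the rules of the fourth group other than its constraints read as follows:
\begin{align*}
g_0&:\ \ra\p{Go}(0) & g_l&:\ \p{Go}(l-1),\neg\p{Stop}(l)\ra\p{Go}(l)\quad(l\ge1)\\
h_l&:\ \neg\p{Go}(l),\neg\p{Mode}(l+1)\ra\p{Stop}(l)\quad(l\ge0) & f_l&:\ \p{Go}(l-2),\p{Stop}(l)\ra\p{Flag}(l)\quad(l\ge2).
\end{align*}

\begin{lemma}\label{lem:trap}
In no world does a stable model of $\Pi_n$ contain $\p{Trap}$.
\end{lemma}

\begin{proof}
Suppose that one does. Its Succ atoms follow an infinite sequence $c_0=0,c_1=1,c_2,\dots$, where $c_{l+1}$ is the value of $\Inc\params{c_l}$ for $l\ge1$. The constraint on Less excludes repetitions, so we may write $l$ for $c_l$. Let $\p{Mode}(i)$ hold. The constraints require that $\p{Flag}(i)$ be true and $\p{Flag}(i+1)$ be false.

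We claim that $\p{Go}(l-1)$ and $\p{Stop}(l)$ hold for some $l\ge1$ with $l\equiv i$. If the decision is special, take $l=1$. Otherwise $\p{Flag}(i)$ is derived by some $f_l$ with $l\equiv i$, so $\p{Go}(l-2)$ and $\p{Stop}(l)$ hold. The only rule that could derive $\p{Stop}(l-1)$ is $h_{l-1}$, and $\p{Mode}(i)$ blocks it. Hence $g_{l-1}$ derives $\p{Go}(l-1)$, as claimed.

Now $g_l$ is blocked, so $\p{Go}(l)$ and $\p{Go}(l+1)$ are false. Since $\p{Mode}(l+2)$ is false, $h_{l+1}$ derives $\p{Stop}(l+1)$. Then $f_{l+1}$ derives $\p{Flag}(i+1)$, a contradiction.
\end{proof}

It follows that all worlds $\omega$ with $\omega(a)=o\in[n]$ have the same set $\I_o=S(\omega)$. This set has one member for each decision that does not select both $\p{In}(o,1)$ and $\p{In}(o,2)$. The member consists of the decision, its consequences under the first group, and the atoms $a$, $\p{Res}(a,o)$, $\p{Val}(o)$, $\p{Copy}(o)$ and $\p{Seen}$.

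\begin{lemma}\label{lem:request}
Let $H\subseteq\Gr$ be finite, with $\sms(H\cup\omega_o)=\I_o$. Then every rule of $H$ with head $a$ has the form $\p{Out}(o,j)\ra a$.
\end{lemma}

\begin{proof}
Consider a rule of the first group, or one of $\p{Res}(a,o)\ra\p{Val}(o)$ and $\p{Val}(o)\ra\p{Seen}$. In some member of $\I_o$, it is the only rule with its head whose body is true. Hence $H$ contains all these rules.

Suppose that $H$ has a rule with head $a$ of another form. We build a stable model of $H\cup\omega_o$ that contains $\p{In}(o,1)$ and $\p{In}(o,2)$, and hence is not in $\I_o$. Select these two atoms, and $\p{Out}(k,j)$ for all $k\in[n]\setminus\{o\}$ and both $j$. The decision for $k=0$ is made below. Let $J$ be the closure of the selected atoms under $\omega_o$ and the negation-free rules of $H$ that stem from the second and third groups. By our supposition, $J$ contains $a$, and therefore $\p{Seen}$. Its Succ, Pos and Less atoms are among those of the chain $0,1,2,\dots$, so $J$ does not contain $\p{Fail}$.

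Call a rule $g_l$, $h_l$ or $f_l$ \emph{usable} if its ground instance is in $H$ and its omitted body atoms are in $J$. Apart from the constraints, no other rule of $H$ from the fourth group can fire. Let $t$ be the least index for which $g_t$ is not usable. Call $l\ge2$ \emph{complete} if $l-2<t$ and both $h_l$ and $f_l$ are usable. As $H$ is finite, $t$ exists and only finitely many indices are complete.

If there is a complete index, let $d$ be the largest one, and finish the decision so that it yields $\p{Mode}(d)$ and is not special. Otherwise let $d=1$ and make the decision special. Put $u=\min(t,d)$. Let $I$ consist of $J$, the decision, its consequences under the first group, and
\begin{itemize}
\item $\p{Go}(l)$ for all $l<u$,
\item $\p{Stop}(l)$ for all $l\ge u$ such that $h_l$ is usable and $l+1\not\equiv d$, and
\item the heads of the usable rules $f_l$ whose bodies are true under these atoms.
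\end{itemize}
In both cases $\p{Stop}(d)\in I$, and $\p{Stop}(l)\notin I$ for $l<u$. So the reduct with respect to $I$ derives $\p{Go}(l)$ for all $l<u$. It does not derive $\p{Go}(u)$: either $u=t$ and $g_u$ is not usable, or $u=d\ge1$ and $\p{Stop}(d)$ blocks $g_u$. Hence it derives no later Go atom either. By construction, it derives exactly the Stop and Flag atoms of $I$.

It remains to check the constraints of the fourth group. We have $\p{Flag}(d)\in I$, either because the decision is special or by $f_d$, since then $d-2<u$. Suppose that $\p{Flag}(d+1)\in I$. The special decision yields only $\p{Flag}(1)$, and in that case $d=1$. So the atom is derived by a usable $f_l$ with $l\equiv d+1$. Its body gives $l-2<u\le t$ and $l\ge u$, and shows that $h_l$ is usable. Thus $l$ is complete. Then $d$ is the largest complete index, and $d-1\le u\le l\le d$. This contradicts $l\equiv d+1$. So $\p{Fail}$ is not derived, and $I$ is the required stable model.
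\end{proof}

\subsection*{Proof of Theorem~\ref{thm:none}}

Apart from the loop on $\p{Aux}$, the negative edges that lie on cycles are those between In and Out and those between Go and Stop. A cycle within either pair passes them an even number of times. The sets $\I_1,\dots,\I_n$ are distinct, since their members contain different Val atoms.

\emph{Item (1).} Let $H$ consist of the first group and the following rules, for $j\in\{1,2\}$:
\begin{gather*}
\p{Out}(o,j)\ra a\qquad \p{Res}(a,o)\ra\p{Val}(o)\qquad \p{Res}(a,o),\p{Out}(o,j)\ra\p{Copy}(o)\\
\p{Val}(o)\ra\p{Seen}\qquad \neg\p{Seen}\ra\p{Fail}\qquad \p{Fail},\neg\p{Aux}\ra\p{Aux}.
\end{gather*}
Let $t$ be the choice that maps only $a$, to $o$. A decision that selects some $\p{Out}(o,j)$ yields the corresponding member of $\I_o$ as a stable model of $H\cup t$. Any other decision leaves $\p{Seen}$ false and yields no stable model. Thus $\sms(H\cup t)=\I_o$. Lemmas~\ref{lem:single} and~\ref{lem:worlds} give a grounder $G$ with $P_G(\I_o)=1/n$.

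\emph{Item (2).} Let $G$ be a grounder with $\omega_o\in\Fin(G)$. Put $s_0=\emptyset$, and let $s_{l+1}$ be the restriction of $\omega_o$ to $\act(G(s_l))$. This sequence increases to the finite set $s_G(\omega_o)$. Since $a$ occurs in the members of $\I_o$, there is a least $l$ for which $G(s_l)$ contains a rule $\tau$ with head $a$.

The choices $s_0,\dots,s_l$ are undefined on $a$, so the same choices arise for each $\omega_{o'}$. By monotonicity, $\tau\in G(s_G(\omega_{o'}))$ for all $o'\in[n]$. If $\omega_{o'}\in\Fin(G)$, then Lemma~\ref{lem:request} forces $\tau$ to have the form $\p{Out}(o',j)\ra a$. This holds for only one $o'$. So $\Fin(G)$ contains at most one of $\omega_1,\dots,\omega_n$, and $\mu(\Fin(G))\le1/n$.

By item (1), an ultimate grounder would have error probability zero, which item (2) excludes. By item (1) and Theorem~\ref{thm:normal}, the canonical grounder of $\Pi_n^\circ$ gives probability $1/n$ to each of the $n$ sets $\I_o^\circ$. Its error probability is therefore zero. \qed

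\end{document}
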